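\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title{Relaxation time of Gibbs measures at a degenerate minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Gibbs measure proportional to $e^{-f(x)/t}dx$ on $\R^d$, where the only critical point of $f$ is a minimum with finite {\L}ojasiewicz exponent $L$. If the kernel of the Hessian has dimension at most $3$, we prove that the Poincar\'e constant is of exact order $t^{2/L}$ as $t\to0$, with no other assumption on the singularity. The Langevin diffusion then relaxes in time $t^{2/L-1}$. The bound $3$ is optimal: for a polynomial in four variables with a single critical point, the Poincar\'e constant can tend to infinity. For complex least squares problems, we show that the order $t^{2/L}$ holds in every dimension, up to a logarithmic factor.
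\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ attain its global minimum at $0$. The Gibbs measure $\pi_t\propto e^{-f/t}dx$ is the stationary law of the Langevin diffusion
\begin{equation}\label{eq:langevin}
dX_\tau=-\nabla f(X_\tau)\,d\tau+\sqrt{2t}\,dB_\tau .
\end{equation}
To use \eqref{eq:langevin} for optimization or sampling, one has to know how fast $\pi_t$ concentrates as $t\to0$, and how long the diffusion takes to reach $\pi_t$. The first question goes back to Hwang \cite{Hw} and Athreya and Hwang \cite{AH}. Bras \cite{Br} answered it at a degenerate minimum by a nested Taylor expansion, provided that the resulting polynomial is coercive and, from order $10$ on, that certain cross terms vanish. His non-coercive example $(x-y^2)^2+x^6$ shows the main difficulty: the mass can lie in a long, thin and curved valley.

\medskip

The second question asks for the Poincar\'e constant $C_P(\pi_t)$, since the relaxation time of \eqref{eq:langevin} is $C_P(\pi_t)/t$. Morse potentials are well understood \cite{MS}. Chewi and Stromme \cite{CS} find the limit of $C_P(\pi_t)/t$ under a Polyak--{\L}ojasiewicz inequality, which at a unique minimizer forces the Hessian to be definite. Manifolds of minimizers are treated in \cite{GHS}, and degenerate critical points with explicit normal forms in \cite{BG,De}. For a general well, the path method of \cite{HKS} excludes exponentially slow relaxation but does not give the right power of $t$. Recent work on singular landscapes concerns transitions and selection between wells \cite{WZ1,WZ2} or motion along a set of minimizers \cite{La}; the estimate used inside a well in \cite{WZ2} is of order $e^{\delta/t}$, $\delta>0$. To our knowledge the order of $C_P(\pi_t)$ at a general degenerate minimum was not known, even in the plane.

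\medskip

We determine this order whenever the Hessian has corank at most $3$. Let $L$ be the least exponent such that $f(x)\ge c|x|^L$ near $0$, so that $\{f\le t\}$ has diameter of order $t^{1/L}$. We prove that
\begin{equation}\label{eq:law}
C_P(\pi_t)\asymp t^{2/L},
\end{equation}
as if the sublevel sets were convex. This is not automatic. A sublevel set could consist of several heavy lobes joined by thin necks, and the diffusion would then be trapped although there is no energy barrier. Our result says that such entropic barriers never occur in corank at most $3$. They do occur in corank $4$.

The proof cuts the sublevel set into finitely many regions which are convex in logarithmic coordinates. For a suitable weight, the mass of each region is concentrated in one tube. The main step shows that every such tube, away from the centre of the well, opens into a heavier set. Either it can be thickened, or it is a neighbourhood of the graph of a real polynomial and can be lengthened along this graph.

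Several ideas come from the study of a static problem, the stability of $\int|f|^{-\lambda}$ under perturbation of $f$. Stability holds in two real variables (Karpushkin \cite{Ka}; Phong, Stein and Sturm \cite{PSS}) and in any number of complex variables (Demailly and Koll\'ar \cite{DK}), and it fails in three real variables (Varchenko \cite{Va}). We borrow from these works the use of adapted coordinates, of $L^2$ estimates, and of the fact that a cluster containing most roots of a real polynomial is real. Our counter-example is modelled on that of \cite{Va}. These results bound the total volume of a sublevel set, while a Poincar\'e inequality requires each part of it to be well connected to the centre.

\medskip

Section \ref{sec:notations} fixes the notation and Section \ref{sec:results} states the results. Section \ref{sec:sublevel} proves a Poincar\'e inequality for sublevel sets, and Section \ref{sec:proofs} transfers it to $\pi_t$. The counter-example is in Section \ref{sec:counter} and the complex case in Section \ref{sec:complex}.

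\section{Definitions and notations}\label{sec:notations}

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on $f$, but not on the test function $u$ nor on the small parameters $s,t$. We set $\pi_t=\mathcal Z_t^{-1}e^{-f/t}dx$ and $\E(u)=\int|\nabla u|^2d\pi_t$. The constants $C_P(\pi_t)$ and $C_{LS}(\pi_t)$ are the smallest ones such that
$$\Var_{\pi_t}(u)\le C_P(\pi_t)\,\E(u),\qquad \Ent_{\pi_t}(u^2)\le 2C_{LS}(\pi_t)\,\E(u)$$
for all smooth $u$ which are constant outside a compact set.

\begin{definition}
A function $f$ which is $\mathcal C^\infty$ near $0$, with $f(0)=0$, has a minimum of finite order if $f(x)\gtrsim|x|^N$ near $0$ for some $N$. The infimum $L\ge2$ of such $N$ is its {\L}ojasiewicz exponent. Its corank is $\dim\ker\nabla^2f(0)$. For small $s$, we denote by $\Omega_s$ the part of $\{f\le s\}$ in a fixed small ball around $0$.
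\end{definition}

By the {\L}ojasiewicz inequality, every isolated minimum of an analytic function has finite order. We use three classical theorems.

\begin{theorem}[Hironaka; see {\cite[Theorem 2.3]{Wa}}]\label{th:hironaka}
Let $\phi\not\equiv0$ be real analytic near $0\in\R^d$. There is a proper analytic map $\rho$ from a manifold onto a neighbourhood of $0$, which is an isomorphism over $\{\phi\ne0\}$, such that $\phi\circ\rho$ and $\det D\rho$ are, in suitable local coordinates, monomials times non-vanishing functions.
\end{theorem}

\begin{theorem}[Kannan--Lov\'asz--Simonovits, Bobkov \cite{Bo}]\label{th:bobkov}
Every log-concave probability measure $\mu$ on $\R^n$ satisfies $C_P(\mu)\le C\inf_{w'}\int|w-w'|^2d\mu(w)$, with $C$ universal.
\end{theorem}

\begin{theorem}[H\"ormander {\cite[Lemma 4.4.1]{Ho}}]\label{th:hormander}
Let $D\subset\C^n$ be pseudoconvex and let $\psi\in\mathcal C^2(D)$ have complex Hessian at least $c\,\mathrm{Id}$, where $c>0$ is continuous. For every smooth $\bar\partial$-closed $(0,1)$-form $\alpha$ with compact support, there is $v$ with $\bar\partial v=\alpha$ and $\int_D|v|^2e^{-\psi}\le2\int_Dc^{-1}|\alpha|^2e^{-\psi}$.
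\end{theorem}

\section{Relaxation of Gibbs measures}\label{sec:results}

\subsection{Minima of finite order}\label{sec:finite}

Let $f$ have a minimum of finite order and let $P$ be its Taylor polynomial of a degree larger than $L$. Then $f/P\to1$ at $0$. Apply Theorem \ref{th:hironaka} to $P(x)|x|^2$. The fibre $\rho^{-1}(0)$ is covered by finitely many cubes $\{|\zeta_i|<1\}$ on which
\begin{equation}\label{eq:monomial}
f\asymp\prod_i|\zeta_i|^{N_i},\qquad |x|\asymp\prod_i|\zeta_i|^{n_i},\qquad dx\asymp\prod_i|\zeta_i|^{A_i-1}d\zeta .
\end{equation}
Thus $L$ is the largest ratio $N_i/n_i$ with $n_i>0$. In particular $L$ is rational and $f\gtrsim|x|^L$. Each coordinate of $\rho$ is divisible by $\prod\zeta_i^{n_i}$, so that $|\zeta_i\partial_i\rho|\lesssim|x|$.

\subsection{Statement of the problem}

We say that $f\in\mathcal C^2(\R^d)$ is a \emph{single well} if:
\begin{enumerate}
\item $f$ is coercive, $e^{-f}\in L^1(\R^d)$, and $0$ is the only critical point of $f$.
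\item $\liminf_{|x|\to\infty}|\nabla f(x)|>0$ and $\Delta f\le C(1+|\nabla f|^2)$.
\item $f$ has a minimum of finite order at $0$.
\end{enumerate}
The first two conditions ensure that nothing slows down the diffusion away from the minimum. The problem is to decide when a single well satisfies \eqref{eq:law}.

\subsection{Main results: order of the relaxation time}

\begin{theorem}[Corank at most three]\label{th:main}
Let $f$ be a single well on $\R^d$, of corank at most $3$. Then, as $t\to0$,
$$C_P(\pi_t)\asymp t^{2/L}.$$
If moreover $f\le C(1+|\nabla f|^2)$, then $C_{LS}(\pi_t)\lesssim t^{2/L}\log(1/t)$. The bound $C_P(\pi_t)\gtrsim t^{2/L}$ holds in every corank.
\end{theorem}

\begin{theorem}[Corank four]\label{th:counter}
Let $L>8$ be even and $f(x,z)=(|x|^2-z^4)^2+z^L$ on $\R^3\times\R$. Then $f$ is a single well with exponent $L$, and
$$C_P(\pi_t)\gtrsim t^{3/L-1/8}\gg t^{2/L}.$$
For $L>24$, the Poincar\'e constant tends to infinity, although $\pi_t\to\delta_0$.
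\end{theorem}

\begin{theorem}[Complex least squares]\label{th:complex}
Let $f$ be a single well on $\C^n$ such that $f\asymp\sum_l|g_l|^2$ near $0$, for finitely many holomorphic functions $g_l$. Then $t^{2/L}\lesssim C_P(\pi_t)\lesssim t^{2/L}\log^{n+1}(1/t)$.
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item In the coercive case of \cite{Br}, with scaling exponents $\alpha_i$, we have $L=1/\min_i\alpha_i$. Theorem \ref{th:main} needs no such expansion. For $(x-y^2)^2+x^6$ we have $L=12$, and the relaxation time is of order $t^{-5/6}$.
\item The limit law of the rescaled measure does not determine the relaxation time. Let $f=x^2(x^2+y^2)^2+y^L$ with $L>6$ even. Dilated by $t^{-1/6}$, the measure $\pi_t$ converges to the law proportional to $e^{-x^2(x^2+y^2)^2}$, which does not depend on $L$. This example also shows that the logarithm in the bound on $C_{LS}$ cannot be removed; see Section \ref{sec:lower}.
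\item We do not know whether a logarithm is needed in Theorem \ref{th:complex}, and we give no formula for a general real minimum of corank $4$ or more.
\end{enumerate}

\section{Poincar\'e inequality on the sublevel sets}\label{sec:sublevel}

The upper bounds in Theorem \ref{th:main} rest on the following local statement.

\begin{theorem}\label{th:sublevel}
Let $f$ have a minimum of finite order and of corank at most $3$. There is $C$ such that, for all small $s$ and all $u\in\mathcal C^1$,
\begin{equation}\label{eq:weak}
\inf_{c\in\R}\int_{\Omega_s}|u-c|^2dx\le Cs^{2/L}\int_{\Omega_{Cs}}|\nabla u|^2dx .
\end{equation}
\end{theorem}

\subsection{Reduction to a polynomial in three variables}

Property \eqref{eq:weak} is unchanged by a local diffeomorphism, and by replacing $f$ with a comparable function. It also holds for $f(x)$ if and only if it holds for $f(x)+|x'|^2$. Indeed, up to a factor $2$ in $s$, the new sublevel sets are the products $\Omega_s\times\{|x'|^2\le s\}$, and the ball has Poincar\'e constant $O(s)=O(s^{2/L})$. One implication follows by tensorization of the variance, and the other by taking $u$ independent of $x'$. By the Morse lemma with parameters, we may therefore assume that $d=3$.

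We replace $f$ by a Taylor polynomial. Let $m$ be its order of vanishing at $0$. After a rotation, Weierstrass preparation, a translation of $y$ by an analytic function of $(x,z)$, and a second truncation, we may assume that $f$ is the polynomial
\begin{equation}\label{eq:weierstrass}
f(x,y,z)=y^m+\sum_{i=2}^ma_i(x,z)y^{m-i}=\prod_{i=1}^m\big(y-y_i(x,z)\big),\qquad \kappa:=\min_i\frac{\ord_0a_i}{i}\in[1,\infty).
\end{equation}
The roots satisfy $\sum_iy_i=0$ and $|y_i|\lesssim|(x,z)|^\kappa$. For small real $(x,z)\neq0$, none of them is real.

\subsection{Expansion of $f$ in a tube}

A Puiseux series is a convergent series in $z^{1/n}$ for some $n$. All expansions are as $z\to0^+$.

\begin{definition}
A \emph{tube} is a change of variables
\begin{equation}\label{eq:tube}
x=x_0(z)+z^\beta X,\qquad y=\theta(z,X)+z^HY,\qquad \theta(z,X)=\sum_{h\ge1}z^h\theta_h(X),
\end{equation}
or the same with $x$ and $y$ exchanged. Here $\beta,H>1$ are rational, $x_0=O(z)$ is a real Puiseux series, $\theta$ is real analytic in $(z^{1/n},X)$ near $\{0\}\times I$ for an open interval $I$, and $\theta_1$ is constant. The tube is \emph{flat} if $\theta_h$ is constant for all $h<\min(\beta,H)$. It is \emph{polynomial} if the sum is finite and all $\theta_h$ are polynomials.
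\end{definition}

In a tube we write
\begin{equation}\label{eq:initial}
f=z^F\big(g(X,Y)+o(1)\big),\qquad g=M(X)Y^k+\text{lower powers of }Y,\qquad M\not\equiv0 .
\end{equation}
Changing $\theta$ by $O(z^H)$ shifts $Y$ by a function of $X$, and does not change $F$, $k$ or $M$. In a polynomial tube, $f$ is a polynomial in $(X,Y)$ with Puiseux coefficients, so $g$ is a polynomial.

Every tube can be made flat. Let $h$ be the least exponent such that $\sigma:=\theta_h$ is not constant, and suppose $h<\min(\beta,H)$. Shrink $I$ so that $\sigma'\ne0$. Write $\theta=y_0(z)+z^h\sigma_z(X)$, where $\sigma_0=\sigma$, and set
$$y=y_0(z)+z^h\widetilde X,\qquad x=x_0(z)+z^\beta\sigma_z^{-1}(\widetilde X)+z^{\beta+H-h}\widetilde Y .$$
This is a flat tube, and $(\widetilde X,\widetilde Y)\to(\sigma(X),-Y/\sigma'(X))$ as $z\to0$. Hence $\beta+H$, $F$ and $k$ are unchanged, and
\begin{equation}\label{eq:swap}
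\widetilde M(\sigma(X))=(-\sigma'(X))^kM(X).
\end{equation}

For $\omega>0$, let $\deg_\omega$ be the degree for which $X^aY^b$ has weight $a+\omega b$. The terms of highest weight make up the \emph{$\omega$-leading form}. If $\omega$ and a small $\eps$ are rational, the substitution $(X,Y)\to(z^{-\eps}X,z^{-\eps\omega}Y)$ enlarges a polynomial tube. It replaces $g$ by its $\omega$-leading form, and
\begin{equation}\label{eq:enlarge}
(\beta,H,F)\quad\text{by}\quad(\beta-\eps,\ H-\eps\omega,\ F-\eps\deg_\omega g).
\end{equation}
The cross-section of a tube has area of order $z^{\beta+H}$. We look for an enlargement which gains much area for a small increase of $f$.

\begin{proposition}\label{prop:tube}
Consider a flat tube and $\lambda>0$ such that $\lambda k\ge1$ and $\lambda F<\beta+H$. Then $\theta$ can be changed by $O(z^H)$ so that the tube is polynomial and
\begin{equation}\label{eq:descent}
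\lambda\deg_\omega g<1+\omega\quad\text{for some rational }\omega>0 .
\end{equation}
In particular $M$ is a polynomial and $\deg M<k$.
\end{proposition}

\subsection{Proof of Proposition \ref{prop:tube}}

\begin{lemma}\label{lem:balanced}
Let $\phi(x,y,z)$ be a polynomial with $\phi=z^F(g+o(1))$, $g\neq0$, in a polynomial tube. Let $\omega\ge1$ be rational, let $G$ be the $\omega$-leading form of $g$, and put $e=\deg_\omega G/(1+\omega)$. If every irreducible complex factor of $G$ has multiplicity at most $e$, then $F\ge e(\beta+H)$.
\end{lemma}

\begin{proof}
Since $\phi$ is locally bounded, $F\ge0$, and we may assume $e>0$. A small enlargement \eqref{eq:enlarge} does not change $F-e(\beta+H)$, so we may also assume $g=G$. Put $A=\beta+H$ and suppose that $F<eA$.

For fixed $z$, the map $\Phi_z:\zeta=(X,Y)\mapsto(x,y)$ is a polynomial automorphism of $\C^2$ whose Jacobian has modulus $z^A$. It tends to $0$ locally uniformly. Let $D_z$ be the preimage of the unit bidisc. It is pseudoconvex and contained in $\{|\zeta|\le z^{-C}\}$. The function $G_z=z^{-F}\phi(\Phi_z,z)$ tends to $G$ locally uniformly, and $|G_z|\lesssim z^{-F}$ on $D_z$.

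Fix a small $\eps>0$ and define $\mu\in(0,1/e)$ by $(1+\omega)(1-\mu e)=\eps$. For $\delta\in(0,1)$ set
$$\psi=\mu\log(|G_z|^2+\delta)+\eps\log(|\zeta|^2+\delta)+\eps\log(|\zeta|^2+1).$$
All three terms are plurisubharmonic, and the last one strictly so. Let $\chi$ be smooth, equal to $1$ for $|\zeta|\le1$ and to $0$ for $|\zeta|\ge2$. Theorem \ref{th:hormander} gives $v_z$ with $\bar\partial v_z=\bar\partial\chi$ and
\begin{equation}\label{eq:L2}
\limsup_{z\to0}\int_{D_z}|v_z|^2e^{-\psi}\le C_\eps\int_{1\le|\zeta|\le2}|G|^{-2\mu}=:C_0 .
\end{equation}
The constant $C_0$ does not depend on $\delta$. It is finite, because away from the origin the branches of $\{G=0\}$ are smooth and disjoint, with multiplicities less than $1/\mu$.

On $D_z$ we have $e^\psi\lesssim z^{-2\mu F-4C\eps}$. The holomorphic function $(\chi-v_z)\circ\Phi_z^{-1}$ therefore has squared $L^2$ norm $O(z^{2A-2F/e-4C\eps})$ on the unit bidisc. This tends to $0$ if $\eps$ is small enough. By the mean value inequality, $v_z\to1$ uniformly on $\{|\zeta|\le1\}$. Inserting this in \eqref{eq:L2} and then letting $\delta\to0$, we find that $|G|^{-2\mu}|\zeta|^{-2\eps}$ is integrable near $0$. However, the scaling $(X,Y)\to(\tau X,\tau^\omega Y)$ bounds its integral below by a positive multiple of
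$$\int_0^1\tau^{2(1+\omega)(1-\mu e)-2\eps}\,\frac{d\tau}\tau=\infty .\qedhere$$
\end{proof}

\begin{lemma}\label{lem:newton}
Consider a polynomial tube with $H\ge\beta$ and $\deg M<k$. After adding $z^H\vartheta(X)$ to $\theta$, for a suitable real polynomial $\vartheta$, there is a rational $\omega\ge1$ such that $(\beta+H)\deg_\omega g\le(1+\omega)F$.
\end{lemma}

\begin{proof}
Call $\omega$ \emph{upper} if all the monomials $X^aY^b$ of the $\omega$-leading form have $a<b$. This is an open condition, and it holds for large $\omega$ because $\deg M<k$.

Suppose that some $\omega>1$ is not upper, and take the largest one. Its leading form $G$ contains a monomial with $a<b$ and one with $a\ge b$. So $\omega=p/q$ with coprime $p>q$, and
$$G=\alpha X^{a_0}Y^{b_0}\prod_l(Y^q-\alpha_lX^p)^{n_l},\qquad a_0,b_0\le e:=\frac{\deg_\omega G}{1+\omega},$$
with distinct $\alpha_l\in\C\setminus\{0\}$. If all $n_l\le e$, Lemma \ref{lem:balanced} gives the conclusion. Otherwise some $n_l>e$. Since $p\sum_ln_l\le e(1+p/q)$, we get $pq<p+q$, so $q=1$. The same inequality shows that only one $n_l$ exceeds $e$, so $\alpha_l$ is real. We replace $Y$ by $Y+\alpha_lX^p$. The leading forms for larger weights are unchanged, and $G$ becomes divisible by $Y^{n_l}$, so that $\omega$ becomes upper. These substitutions occur at strictly decreasing integers $\omega$, hence only finitely many times.

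It remains to treat the case where every $\omega>1$ is upper. For $\omega$ slightly larger than $1$, the leading form is a multiple of $X^aY^b$ with $a<b$ and $a+b=\deg_1g$. We have $\partial_y^{b-a}f=z^{F-(b-a)H}(\partial_Y^{b-a}g+o(1))$, and the leading form of $\partial_Y^{b-a}g$ is a multiple of $(XY)^a$. Lemma \ref{lem:balanced} gives $F-(b-a)H\ge a(\beta+H)$. Thus $F\ge a\beta+bH\ge\frac12(a+b)(\beta+H)$, which is the claim for $\omega=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tube}]
We start from a thick tube and make it thinner step by step. Write
$$f(x,\theta+\eta,z)=\sum_jz^{F_j}\big(M_j(X)+o(1)\big)\eta^j,\qquad F_j\ge0,\quad M_j\not\equiv0,$$
where zero terms are omitted. For $h\le H$, consider the tube $y=\sum_{h'<h}z^{h'}\theta_{h'}(X)+z^hY$. In it $f=z^{F(h)}(g_h+o(1))$, where
\begin{equation}\label{eq:gh}
F(h)=\min_j(F_j+jh),\qquad g_h\big(X,Y+\theta_h(X)\big)=\sum_{j\,:\,F_j+jh=F(h)}M_j(X)Y^j .
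\end{equation}
Let $k_-(h)\le k_+(h)$ be the extreme indices in this sum. Then $k_+(H)=k$, and $k_-(h)\ge k$ for $h<H$. From $F(h)\le F-k(H-h)$ and $\lambda k\ge1$ we get
\begin{equation}\label{eq:Fh}
\lambda F(h)<\beta+h\qquad(h\le H).
\end{equation}
Let $h_1<\dots<h_r$ consist of $h_1=\min(\beta,H)$, of $h_r=H$, and of the intermediate values at which $\theta_h\neq0$ or $F(\cdot)$ has a corner. Then $k_-(h_i)=k_+(h_{i+1})$. We prove by induction that, for $h=h_i$, the tube is polynomial and there are a real polynomial $\vartheta$ and a rational $\omega>0$ with
\begin{equation}\label{eq:induction}
\lambda\deg_\omega G<1+\omega,\qquad G(X,Y):=g_h\big(X,Y+\vartheta(X)\big).
\end{equation}

For $h=h_1$, flatness says that the centre of the tube does not depend on $X$. The Taylor coefficients of $f$ at this centre are bounded, so every monomial $X^aY^b$ of $g_h$ satisfies $a\beta+bh\le F(h)$. By \eqref{eq:Fh}, we can take $\vartheta=0$ and $\omega=h/\beta$.

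Assume the claim for $h=h_i<H$, and note that $h\ge\beta$. Put $k'=k_-(h)$, so that $\lambda k'\ge1$. By \eqref{eq:gh}, $G$ vanishes to order $k'$ along the arc $Y=\varphi(X):=\theta_h(X)-\vartheta(X)$. Hence $G=\Gamma^{k'}Q$, where $\Gamma$ is the irreducible real polynomial vanishing on this arc. We have
$$k'\deg_Y\Gamma\le k_+(h)\le\frac{F(h)}h<\frac{\beta+h}{\lambda h}\le2k',$$
so $\Gamma$ has degree $1$ in $Y$. Moreover $\omega':=\deg_\omega\Gamma<1+\omega$ by \eqref{eq:induction}, so $\Gamma$ has no monomial divisible by $XY$. Therefore $\varphi$ is a polynomial and, up to a constant factor, $\Gamma=Y-\varphi(X)$. It follows that $\theta_h$ is a polynomial, and so is the tube at $h_{i+1}$.

The leading coefficient in $Y$ of $g_{h_{i+1}}$ is $M_{k'}(X)=Q(X,\varphi(X))$. We have $\omega'=\max(\omega,\deg\varphi)$ and $\lambda\deg_\omega Q<1+\omega-\omega'$. Thus
$$\lambda\deg M_{k'}\le\frac{\omega'}\omega\,\lambda\deg_\omega Q<\frac{\omega'}\omega(1+\omega-\omega')=1-\frac{(\omega'-\omega)(\omega'-1)}\omega\le1,$$
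since either $\omega'=\omega$ or $\omega'$ is a positive integer. So $\deg M_{k'}<k'$, and Lemma \ref{lem:newton} applies at $h_{i+1}$. Together with \eqref{eq:Fh}, it gives \eqref{eq:induction} there.

At $h_r=H$ we obtain \eqref{eq:descent}. It implies $\lambda(\deg M+k\omega)<1+\omega$, hence $\lambda\deg M<1\le\lambda k$.
\end{proof}

\subsection{Decomposition into logarithmically convex regions}\label{sec:regions}

The plane $(x,z)$ is the union of $\{|x|\le z\}$ and of three rotated copies, which are treated in the same way. A \emph{sector} is a set
$$x=x_0(z)\pm\xi,\qquad 0<p,q<\eps,\qquad p=\xi/z^{\beta_1},\quad q=z^{\beta_2}/\xi .$$
Here $x_0=O(z)$ is a real Puiseux series and $1\le\beta_1<\beta_2$ are rational. We also allow $\beta_2=\infty$, with $q=z$. By Proposition \ref{prop:jung} in the appendix, $\{|x|\le z\}$ is covered near $0$, up to a null set, by finitely many sectors with the following property. The functions $y_i/z$ are holomorphic in $(p^{1/N},q^{1/N})$ near the closed bidisc, for some $N$, and each $y_i-y_j$ is zero or a monomial times a non-vanishing function there.

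A \emph{region} $U$ is the choice of such a sector, of an index $j$ and of a sign. We put
$$\theta=\operatorname{Re}y_j,\qquad y=\theta\pm\eta,\qquad 0<\eta<z .$$
Write $z=z_0e^{-w_0}$, $\xi=\xi_0e^{-w_1}$, $\eta=z_0e^{-w_2}$. For suitable constants $z_0,\xi_0$, the closure of the range of $w$ is the cone
$$\mathcal K=\{\beta_1w_0\le w_1\le\beta_2w_0,\ \ 0\le w_0\le w_2\},$$
with no upper bound on $w_1$ if $\beta_2=\infty$. The map $\Psi:w\mapsto(x,y,z)$ is injective. With $r=|(x,y,z)|$, it satisfies
\begin{equation}\label{eq:chart}
r\asymp e^{-w_0},\qquad |D\Psi|\lesssim r,\qquad |\det D\Psi|\asymp e^{-w_0-w_1-w_2}.
\end{equation}

Since $\bar y_j$ is another root, $|y_i-y_j|+|y_j-\bar y_j|\asymp e^{-\delta_i(w_0,w_1)}$, where $\delta_i\ge w_0$ is the minimum of at most two rational linear forms. Note that $\delta_i\le\delta_j$. Define the concave function
$$\Lambda(w)=\sum_{i=1}^m\min\big(w_2,\delta_i(w_0,w_1)\big)\ge mw_0 .$$
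The triangle inequality gives $f\lesssim e^{-\Lambda}$, and $f\asymp e^{-\Lambda}$ at the points where $y_j$ is the root nearest to $y$. As $f\gtrsim z^L$, we have $\Lambda\le Lw_0$. With $T=\log(1/s)$, set
$$\Pi=\{w\in\mathcal K:\Lambda(w)\ge1\},\qquad U_s=\Psi(T\Pi),\qquad Z_s=\{|(x,z)|\le s^{1/(m\kappa)},\ |y|\le s^{1/m}\}.$$
Then $\Pi$ is a rational convex polyhedron with non-empty interior, and $U_s,Z_s\subset\Omega_{Cs}$. If $y_j$ is the nearest root and $|y-\theta|\ge z$, then $f\gtrsim r^m$. Hence, up to a null set,
\begin{equation}\label{eq:cover}
\Omega_s\subset Z_{Cs}\cup\bigcup_UU_{Cs},
\end{equation}
where the union is finite.

Fix an \emph{irrational} $\gamma\in(1-1/m,1)$. We measure mass with
$$d\nu=r^{-1-\gamma}dx\,dy\,dz\asymp e^{-K(w)}dw,\qquad K(w):=w_1+w_2-\gamma w_0 .$$
We have $K(w)\gtrsim|w|$ on $\mathcal K$. Put $\lambda(U)=\min_\Pi K>0$.

\begin{lemma}\label{lem:heart}
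The function $K$ has a unique minimizer $w^\star=(1,\beta,H)/F$ on $\Pi$. It is rational, and one of the following holds.
\begin{enumerate}
\item[(a)] For every bounded set $O$, the set $\Psi\big((Tw^\star+O)\cap T\Pi\big)$ is contained in $Z_{Cs}$ for some $C$.
\item[(b)] The change of variables $X=\pm\xi/z^\beta$, $Y=\pm\eta/z^H$ is a tube in which $f$ has order $F$, and $\lambda=\lambda(U)$ satisfies $\lambda k\ge1$ and $\lambda F<\beta+H$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove the alternative for any rational minimizer $(1,\beta,H)/F$. By homogeneity, $K\ge\lambda\Lambda$ on $\mathcal K$, $F=\Lambda(1,\beta,H)$ and $\lambda F=\beta+H-\gamma$.

If $H=1$, then $F=m$, so that $r\asymp s^{1/m}$ near $Tw^\star$, and (a) holds. Let $H>1$, and let $k$ be the cardinality of $J=\{i:\delta_i(1,\beta)\ge H\}$. Decreasing $H$ by a small $\eps$ decreases $K$ by $\eps$ and $\Lambda$ by $k\eps$. Hence $\lambda k\ge1$.

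Suppose that $\beta=1$. Then
$$k(1+H-\gamma)=\lambda kF\ge F\ge kH+m-k .$$
So $m-k\le k(1-\gamma)<1$, that is, $k=m$ and $F=mH$. The roots have sum zero, so they are all $O(z^H)$ on an open cone of the plane $(x,z)$. This gives $\ord_0a_i\ge iH$ for all $i$, hence $H\le\kappa$. Near $Tw^\star$ we have $z\asymp s^{1/(mH)}\le s^{1/(m\kappa)}$ and $|y|\lesssim z^H\asymp s^{1/m}$. Thus (a) holds.

Suppose that $\beta>1$. The limit of $x/z$ does not depend on $X$, so by \eqref{eq:weierstrass} the limit of $y_j/z$ is a root of a fixed monic polynomial. Hence $\theta_1$ is constant and we have a tube. Since $k\ge1$, we have $j\in J$, that is, $\theta-y_j=O(z^H)$. In $f=\prod_i(z^HY+\theta-y_i)$, the factors with $i\in J$ have order $H$ and the others have order $\delta_i(1,\beta)$. So $F$ and $k$ are those of \eqref{eq:initial}, and (b) holds.

We now prove uniqueness. The minimizers form a polytope with rational vertices. Since $\gamma$ is irrational, both $w_0$ and $w_1+w_2$ are constant on it. If it is not a point, it is a segment on which $F$ and $\beta+H$ are constant. Choose a rational interior point near which $J$ is constant along the segment. There $H>1$ and $\beta_1<\beta<\beta_2$, so we are in case (b), with $I=(0,\infty)$ up to sign. As $p$ and $q$ both tend to $0$ with $z$, each $\theta_h$ is a finite combination of powers of $X$. Moreover, if $\prod_{i\notin J}|y_i-y_j|\asymp z^a\xi^b$, then $M(X)=cX^b$ with $c\ne0$. The identity $a+b\beta+kH=F$ holds along the segment near our point, so $b=k$.

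If the tube is flat, this contradicts Proposition \ref{prop:tube}. Otherwise, that proposition and \eqref{eq:swap} give a polynomial $\widetilde M$ of degree less than $k$ with $\widetilde M(\sigma(X))=c(-X\sigma'(X))^k$. By analyticity this holds for all $X>0$. But $\sigma$ is a non-constant finite combination of powers, so $|X\sigma'|\asymp|\sigma|\to\infty$ at $0$ or at $\infty$. This is again a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:sublevel}}

Let $R=s^{1/L}$. We write $a\lesssim\D$ if there is $C$ such that
$$a\le CR^{1-\gamma}\int_{\Omega_{Cs}}|\nabla u|^2\,dx\,dy\,dz$$
for all $u$ and all small $s$. Let $\bar u_s$ be the Lebesgue mean of $u$ on $Z_s$. A family of sets $(V_s)$ is called
\begin{itemize}
\item \emph{good} if $\inf_c\int_{V_s}|u-c|^2d\nu\lesssim\D$;
\item \emph{anchored} if $\int_{V_s}|u-\bar u_s|^2d\nu\lesssim\D$ and $\nu(V_s)\lesssim\nu(Z_s)$.
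\end{itemize}
On $\Omega_s$ we have $r\lesssim R$, so Lebesgue measure is at most $CR^{1+\gamma}\nu$. It is therefore enough to prove that $(\Omega_s)$ is anchored.

\medskip
\noindent\textbf{Step 1: the cylinder.} As $1+\gamma<2$, the Sobolev embedding on horizontal discs and the usual Poincar\'e inequality give $\int|u-\bar u|^2|(x,z)|^{-1-\gamma}\lesssim\int|\nabla u|^2$ on the unit cylinder. The half-height of $Z_s$ is at most its radius, which is $O(R)$. By scaling, $(Z_s)$ is anchored.

\medskip
\noindent\textbf{Step 2: gluing.} Subsets and finite unions of anchored families are anchored. By Step 1, $\nu(Z_s)|\bar u_s-\bar u_{Cs}|^2\lesssim\D$, and clearly $\nu(Z_{Cs})\asymp\nu(Z_s)$. So $(V_{Cs})$ is anchored whenever $(V_s)$ is. Finally:
\begin{equation}\label{eq:rule}
\text{if $V$ is good, $V'\subset V$ is anchored and $\nu(V_s)\lesssim\nu(V'_s)$, then $V$ is anchored.}
\end{equation}
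Indeed, if $c$ is the optimal constant for $V_s$, integration over $V'_s$ gives $\nu(V'_s)|c-\bar u_s|^2\lesssim\D$.

\medskip
\noindent\textbf{Step 3: a criterion for goodness.} Let $\Psi$ be an injective map from a convex set $\mathcal C_s$ into $\Omega_{Cs}$ which satisfies \eqref{eq:chart}. Suppose that there is a point $w_s$ such that $K(w)-K(w_s)\ge c|w-w_s|-C$ on $\mathcal C_s$, and that $\mathcal C_s$ contains a ball of fixed radius at bounded distance from $w_s$. Then $\nu(\Psi(\mathcal C_s))\asymp e^{-K(w_s)}$, and the log-concave probability proportional to $e^{-K}dw$ on $\mathcal C_s$ has bounded variance. Theorem \ref{th:bobkov} and \eqref{eq:chart} give
$$\inf_c\int_{\Psi(\mathcal C_s)}|u-c|^2d\nu\lesssim\int_{\Psi(\mathcal C_s)}r^2|\nabla u|^2d\nu\lesssim\D .$$
So $\Psi(\mathcal C_s)$ is good.

This applies to $\mathcal C_s=T\Pi$ and $w_s=Tw^\star$. Indeed, a linear form with a unique minimizer on a polyhedron grows linearly away from it. Also, for any ball $O$ whose closure lies in the interior of $\Pi-w^\star$, we have $Tw^\star+O\subset T\Pi$. Thus every region is good, and
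$$\nu(U_s)\asymp\nu(Q_s)\asymp s^{\lambda(U)},\qquad Q_s:=\Psi(Tw^\star+O).$$

\medskip
\noindent\textbf{Step 4: every region is anchored.} We argue by induction on $\lambda=\lambda(U)$, which takes finitely many values. In case (a) of Lemma \ref{lem:heart}, $Q_s\subset Z_{Cs}$ and \eqref{eq:rule} concludes.

In case (b), we make the tube flat, shrinking $O$ if necessary, and apply Proposition \ref{prop:tube}. We obtain a polynomial tube satisfying \eqref{eq:descent}, for which we keep the notation \eqref{eq:tube}. The numbers $\beta+H$ and $F$ have not changed. On $Q_s$, we have $z\asymp s^{1/F}$ and the new coordinates $X,Y$ are bounded. Since $Q_s$ has volume of order $z^{1+\beta+H}$, a fixed fraction $Q'_s$ of it lies where $|X|\asymp|Y|\asymp1$ and $X,Y$ have constant signs. With these signs, define a new map $\Psi'$ by
$$z=e^{-w_0},\qquad z^\beta|X|=e^{-w_1},\qquad z^H|Y|=e^{-w_2}.$$
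For a small $\eps>0$ and a large $C$, let
$$w'=\frac{(1,\beta,H)}F,\qquad w''=\frac{(1,\beta-\eps,H-\eps\omega)}{F-\eps\deg_\omega g},\qquad V_s=\Psi'\big(T[w',w'']+[-C,C]^3\big).$$
Then $Q'_s\subset V_s$, and \eqref{eq:descent} says exactly that $K(w'')<K(w')=\lambda$.

Each monomial of $f$ in $(X,Y)$, with its coefficient, is comparable in modulus to the exponential of a linear form in $w$. By \eqref{eq:initial} and \eqref{eq:enlarge}, it is $O(s)$ at $Tw'$ and at $Tw''$. Hence $V_s\subset\Omega_{Cs}$. On $V_s$ we have $|X|\lesssim z^{-\eps}$ and $|Y|\lesssim z^{-\eps\omega}$. Recall that $\beta,H>1$ and that the non-constant terms of $\theta$ have exponents $h>1$. So, for small $\eps$, every monomial in \eqref{eq:tube} is $O(z)$ on $V_s$, and $\Psi'$ satisfies \eqref{eq:chart}. By Step 3 with $w_s=Tw''$, the family $(V_s)$ is good and
$$\nu(V_s)\asymp s^{K(w'')}\gg s^\lambda .$$

Now cover $V_s$ by \eqref{eq:cover}. The regions with exponent at least $\lambda$ have total mass $O(s^\lambda)$. So at least half of the mass of $V_s$ lies in the cylinder and in regions with exponent less than $\lambda$. These are anchored, by Step 1 and the induction hypothesis. By \eqref{eq:rule}, $(V_s)$ is anchored. So is its subset $Q'_s$, and a second use of \eqref{eq:rule} shows that $(U_s)$ is anchored.

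By \eqref{eq:cover}, $(\Omega_s)$ is anchored, which proves the theorem. \qed

\section{Proof of Theorem \ref{th:main} using Theorem \ref{th:sublevel}}\label{sec:proofs}

In this section $f$ is a single well on $\R^d$ and $R=t^{1/L}$. Note that $t\le R^2$.

\begin{lemma}\label{lem:drift}
There is a ball $B$ centred at $0$ such that, for small $t$ and all test functions $u$,
\begin{align}
\int u^2|\nabla f|^2d\pi_t&\lesssim t^2\E(u)+t\int u^2d\pi_t,\label{eq:far}\\
\int_Bu^2\frac ft\,d\pi_t&\lesssim R^2\E(u)+\int u^2d\pi_t.\label{eq:near}
\end{align}
\end{lemma}

\begin{proof}
By truncation and Fatou's lemma, we may assume that $u$ has compact support. For a vector field $V$, integration by parts gives
\begin{equation}\label{eq:ipp}
\int u^2\Big(\frac{V\cdot\nabla f}t-\operatorname{div}V\Big)d\pi_t=2\int u\,V\cdot\nabla u\,d\pi_t .
\end{equation}
The choice $V=\nabla f$, the bound on $\Delta f$ and Young's inequality give \eqref{eq:far}.

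Consider a small chart of Section \ref{sec:finite}, centred on $\rho^{-1}(0)$, and an index $i$ with $N_i>0$. Then $\zeta_i\partial_i\log P$ is analytic and close to $N_i$. Divide the field $\zeta_i\partial_i$ by this function, and glue these fields by a partition of unity on the resolution. We get a field $W$ on a punctured neighbourhood of $0$ with
$$W\cdot\nabla P=P,\qquad|W|\lesssim|x|,\qquad|\operatorname{div}W|\lesssim1 .$$
The last bound holds because the Jacobian is a monomial times a non-vanishing function. Since $W\cdot\nabla(f-P)=o(|x|^L)$, we have $W\cdot\nabla f\ge f/2$ near $0$. Also $|W|\lesssim f^{1/L}\le R(1+f/t)^{1/2}$. Take $V=\chi W$ in \eqref{eq:ipp}, where $\chi$ is a cut-off equal to $1$ on $B$. There is no boundary term at $0$, as $|W|\lesssim|x|$. Young's inequality gives \eqref{eq:near}.
\end{proof}

\subsection{Upper bounds}\label{sec:upper}

Outside $B$, $|\nabla f|$ is bounded below. So for $b\ge1$, Lemma \ref{lem:drift} gives
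$$\int u^2d\pi_t\le\int_{\Omega_{bt}}u^2d\pi_t+C\Big(\frac1b+t\Big)\int u^2d\pi_t+CR^2\E(u).$$
Fix $b$ large, absorb the middle term, and apply the result to $u-c$. On $\Omega_{Cbt}$, the density of $\pi_t$ is comparable to $\mathcal Z_t^{-1}$. Choosing $c$ by Theorem \ref{th:sublevel}, we obtain $C_P(\pi_t)\lesssim R^2$.

Assume now that $f\le C(1+|\nabla f|^2)$. Let $\int u^2d\pi_t=1$ and $v=\mathcal Z_t^{-1/2}ue^{-f/(2t)}$. Since $\mathcal Z_t\le1$ for small $t$, the Euclidean logarithmic Sobolev inequality \cite{BGL} gives
$$\Ent_{\pi_t}(u^2)\le\int v^2\log v^2dx+\int u^2\frac ft\,d\pi_t\le t\int|\nabla v|^2dx+C\log\frac1t+\int u^2\frac ft\,d\pi_t .$$
By \eqref{eq:far}, the first term on the right is $O(t\E(u)+1)$. Outside $B$ we have $f\lesssim|\nabla f|^2$, so the last term is $O(R^2\E(u)+1)$ by Lemma \ref{lem:drift}. Thus, for all $u$,
$$\Ent_{\pi_t}(u^2)\lesssim R^2\E(u)+\log(1/t)\int u^2d\pi_t .$$
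Rothaus' inequality $\Ent(u^2)\le\Ent((u-\pi_t(u))^2)+2\Var(u)$, see \cite{BGL}, then yields $C_{LS}(\pi_t)\lesssim R^2\log(1/t)$.

\subsection{Lower bound}\label{sec:lower}

Here the corank is arbitrary. We claim that there are $\alpha$ and $j$ such that, for every fixed $a>0$,
\begin{equation}\label{eq:tail}
\int_{|x|>aR}e^{-f/t}dx\asymp t^\alpha\log^j(1/t).
\end{equation}
The complement of a neighbourhood of $0$ contributes an exponentially small amount. It therefore suffices to treat each cube \eqref{eq:monomial} and keep the largest contribution. Let $J=\{i:N_i<Ln_i\}$. If $J$ contains every $i$ with $N_i>0$, then $f\gtrsim|x|^{L'}$ on the cube for some $L'<L$, and the contribution is smaller than any power of $t$.

Otherwise, as happens for at least one cube, put $\varpi=\prod_{i\notin J}|\zeta_i|^{N_i}$. Direct integration shows that $\{\varpi\le\tau\}$ has $\prod|\zeta_i|^{A_i-1}d\zeta$-measure equivalent to $c\tau^\alpha\log^j(1/\tau)$, with $\alpha>0$. Let $b\ge1$. On $\{|x|>aR,\ f\le bt\}$ we have $f/|x|^L\lesssim b$. Hence $|\zeta_i|\gtrsim b^{-C}$ for $i\in J$, and $\varpi\lesssim b^{C'}t$. This set thus has volume $O(b^{C''}t^\alpha\log^j(1/t))$, and summing over dyadic $b$ gives the upper bound. Conversely, for $b=b(a)$ large, the set where $bt\le\varpi\le2bt$ and $|\zeta_i|\ge1/2$ for $i\in J$ lies in $\{|x|>aR,\ f\lesssim t\}$. Its volume gives the lower bound, and \eqref{eq:tail} follows.

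By Lemma \ref{lem:drift} with $u=1$, we can fix $a$ such that $\pi_t(|x|>aR)\le1/2$. Let $u$ be $0$ for $|x|\le aR$ and $1$ for $|x|\ge2aR$, with $|\nabla u|\lesssim1/R$. By \eqref{eq:tail},
$$\Var_{\pi_t}(u)\ge\tfrac12\pi_t(|x|>2aR)\gtrsim\pi_t(|x|>aR)\gtrsim R^2\E(u).$$
This completes the proof of Theorem \ref{th:main}. \qed

\medskip
\noindent\textbf{Remark:} By Jensen's inequality, the same function gives $C_{LS}(\pi_t)\gtrsim R^2\log\big(1/\pi_t(|x|>aR)\big)$. For $f=x^2(x^2+y^2)^2+y^L$, this probability is $O(t^{1/6-1/L})$. So $C_{LS}(\pi_t)\asymp t^{2/L}\log(1/t)$ in that example.

\section{Counter-example in corank four}\label{sec:counter}

\begin{proof}[Proof of Theorem \ref{th:counter}]
We have $(2x\cdot\nabla_x+z\partial_z)f\ge8f$, so $0$ is the only critical point. At infinity $f\gtrsim|x|^4+z^L$, whence $|\nabla f|\gtrsim f^{3/4}$ and $\Delta f\lesssim f$. Near $0$ we have $f\gtrsim|(x,z)|^L$, and $f=z^L$ on $\{|x|=z^2\}$. So $f$ is a single well with exponent $L$.

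The marginal density of $z$ is proportional to
$$e^{-z^L/t}\int_0^\infty e^{-(\varrho-z^4)^2/t}\sqrt\varrho\,d\varrho\asymp t^{1/2}\big(z^2+t^{1/4}\big)e^{-z^L/t}.$$
Hence $\pi_t(|z|\le t^{1/8})\asymp t^{3/8-3/L}\to0$. Let $u$ be the truncation of $t^{-1/8}z$ to $[-1,1]$; it is a limit of test functions. It is odd, its variance tends to $1$, and $\E(u)\asymp t^{1/8-3/L}$.
\end{proof}

The cross-sections of the valley are spherical shells whose volume increases with $|z|$. The minimizer itself is therefore the neck between two lobes.

\section{Complex least squares}\label{sec:complex}

\begin{proof}[Proof of Theorem \ref{th:complex}]
By Theorem \ref{th:main}, only the upper bound for $n\ge2$ remains. By the argument of Section \ref{sec:upper}, it is enough to prove \eqref{eq:weak} with an extra factor $T^{n+1}$, where $T=\log(1/s)$.

We may truncate the $g_l$ to polynomials. Let $\mathfrak a$ be the ideal they generate at $0$, and $\mathfrak m$ the maximal ideal. Take a log resolution $\rho:\mathcal Y\to\C^n$ of $\mathfrak{am}$ which is an isomorphism off $0$. Along its exceptional divisors $E_i$, let $\mathfrak a$, $\mathfrak m$ and the Jacobian vanish to orders $N_i$, $n_i$ and $A_i-1$. Put $d\nu=|x|^{-2}dx$ and $\lambda_i=(A_i-n_i)/N_i$. These numbers are positive because $\nu$ is locally finite.

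We use the Koll\'ar--Shokurov connectedness theorem \cite[Theorem 5.48]{KM} in the following form: if $D=\sum d_iE_i$ has rational coefficients and $-(K_{\mathcal Y}+D)$ is $\rho$-nef, then $\bigcup_{d_i\ge1}E_i$ is connected. For rational $\lambda>0$, take $d_i=\lambda N_i+n_i-A_i+1$. The hypothesis holds because $\mathfrak a\mathcal O_{\mathcal Y}$ and $\mathfrak m\mathcal O_{\mathcal Y}$ are generated by global sections. So $E(\lambda):=\bigcup_{\lambda_i\le\lambda}E_i$ is connected.

Cover $\rho^{-1}(0)$ by finitely many open polydiscs $U$, each relatively compact in a monomial chart centred on $\rho^{-1}(0)$. Write $\zeta_i=e^{-w_i+\mathrm i\varphi_i}$, and set $(N_i,n_i,A_i)=(0,0,1)$ for the coordinates which do not define an exceptional divisor. Let $U_s$ be the image of $\{w\ge0,\ 2N\cdot w\ge T\}$. Then $U_s\subset\Omega_{Cs}$, and the sets $U_{Cs}$ cover $\Omega_s$ up to a null set. On $U$ we have $d\nu\asymp e^{-2\sum(A_i-n_i)w_i}dw\,d\varphi$. Hence
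$$\nu(U_s)\lesssim T^{n-1}s^{\lambda(U)},\qquad\lambda(U):=\min\{\lambda_i:E_i\cap U\ne\emptyset\}.$$
The $w$-marginal of this model measure on $U_s$ is log-concave with second moment $O(T^2)$. The derivatives of $\rho$ in $(w,\varphi)$ are $O(|x|)$. By Theorem \ref{th:bobkov} and tensorization with the torus, there are constants $c_U$ with
$$\int_{U_s}|u-c_U|^2d\nu\lesssim T^2\mathcal I,\qquad\mathcal I:=\int_{\Omega_{Cs}}|\nabla u|^2dx .$$

Fix a polydisc $U^0$ for which $\lambda(U^0)$ is least. Since $E(\lambda(U))$ is connected, $U$ is joined to $U^0$ by a chain of polydiscs in which any two consecutive ones $U',U''$ share a generic point of a divisor with $\lambda_i\le\lambda(U)$. A neighbourhood of that point gives $\nu(U'_s\cap U''_s)\gtrsim s^{\lambda(U)}$. Thus $s^{\lambda(U)}|c_U-c_{U^0}|^2\lesssim T^2\mathcal I$. Summing over $U$,
$$\int_{\Omega_s}|u-c_{U^0}|^2dx\lesssim s^{2/L}\int_{\Omega_s}|u-c_{U^0}|^2d\nu\lesssim s^{2/L}T^{n+1}\mathcal I ,$$
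after multiplying $s$ by a constant in the definitions of $c_{U^0}$ and $\mathcal I$.
\end{proof}

\appendix

\section{Sectors adapted to the roots}

The following statement is a form of Jung's classical method for resolving surface singularities.

\begin{proposition}\label{prop:jung}
Let $f$ be as in \eqref{eq:weierstrass}. Near $0$, the set $\{|x|\le z\}$ is covered by finitely many arcs and finitely many sectors having the property stated in Section \ref{sec:regions}.
\end{proposition}

\begin{proof}
Let $x_l(z)$ be the distinct complex Puiseux roots of the discriminant in $y$ of the square-free part of $f$. Consider a sector such that no $\ord(x_l-x_0)$ lies strictly between $\beta_1$ and $\beta_2$. For $\eps$ small and $N$ sufficiently divisible, the discriminant is holomorphic in $(p^{1/N},q^{1/N})$ and does not vanish for $0<|p|,|q|<2\eps$. Replacing $N$ by $m!N$ makes the roots $y_i$ single-valued. The functions $y_i/z$ are bounded, so they extend across the axes. A non-zero difference $y_i-y_j$ vanishes only on the axes, so it is a monomial times a non-vanishing function.

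We show that every horn $\{|x-x_0(z)|\le Cz^\beta\}$, with $x_0=O(z)$ real and $\beta\ge1$, is covered for small $z$ by finitely many such sectors and arcs. For $c\in[-C,C]$, let $J_c$ be the set of roots with $x_l-x_0-cz^\beta=o(z^\beta)$. We use induction on $\max_c\#J_c$.

Let $x_c$ be the real part of an element of $J_c$, or $x_0+cz^\beta$ if $J_c$ is empty. Put $\beta'=\min_{x_l\in J_c}\ord(x_l-x_c)\in(\beta,\infty]$. For $\eps$ small, the set $\{|x-x_c|<\eps z^\beta\}$ is the union of two sectors of the above kind and of a horn of exponent $\beta'$ around $x_c$, which is an arc if $\beta'=\infty$. If $\beta'<\infty$, the coefficients of $z^{\beta'}$ in $x_l-x_c$, for $x_l\in J_c$, are not all equal to one real number, since one of them has real part zero and one is non-zero. So the induction hypothesis applies to the smaller horn. By compactness of $[-C,C]$, finitely many values of $c$ suffice.
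\end{proof}

\begin{thebibliography}{WZ26b}

\bibitem[AH10]{AH} K.~B. Athreya and C.-R. Hwang. Gibbs measures asymptotics. \emph{Sankhya A}, 72:191--207, 2010.

\bibitem[BG10]{BG} N.~Berglund and B.~Gentz. The Eyring--Kramers law for potentials with nonquadratic saddles. \emph{Markov Process. Related Fields}, 16:549--598, 2010.

\bibitem[BGL14]{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Bob99]{Bo} S.~G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.}, 27:1903--1921, 1999.

\bibitem[Bra21]{Br} P.~Bras. Convergence rates of Gibbs measures with degenerate minimum. arXiv:2101.11557, 2021.

\bibitem[CS24]{CS} S.~Chewi and A.~J. Stromme. The ballistic limit of the log-Sobolev constant equals the Polyak--{\L}ojasiewicz constant. arXiv:2411.11415, 2024.

\bibitem[Del26]{De} L.~Delande. Hypocoercivity and metastability of degenerate KFP equations at low temperature. arXiv:2601.04784, 2026.

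\bibitem[DK01]{DK} J.-P. Demailly and J.~Koll\'ar. Semi-continuity of complex singularity exponents and K\"ahler--Einstein metrics on Fano orbifolds. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 34:525--556, 2001.

\bibitem[GHS25]{GHS} Y.~Gong, N.~He and Z.~Shen. Poincar\'e inequality for local log-Polyak--{\L}ojasiewicz measures: non-asymptotic analysis in low-temperature regime. arXiv:2501.00429, 2025.

\bibitem[HKS89]{HKS} R.~Holley, S.~Kusuoka and D.~Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.}, 83:333--347, 1989.

\bibitem[H\"or90]{Ho} L.~H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}. North-Holland, third edition, 1990.

\bibitem[Hwa80]{Hw} C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. \emph{Ann. Probab.}, 8:1177--1182, 1980.

\bibitem[Kar86]{Ka} V.~N. Karpushkin. A theorem concerning uniform estimates of oscillatory integrals when the phase is a function of two variables. \emph{J. Soviet Math.}, 35:2809--2826, 1986.

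\bibitem[KM98]{KM} J.~Koll\'ar and S.~Mori. \emph{Birational Geometry of Algebraic Varieties}. Cambridge University Press, 1998.

\bibitem[Lar26]{La} M.~Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840, 2026.

\bibitem[MS14]{MS} G.~Menz and A.~Schlichting. Poincar\'e and logarithmic Sobolev inequalities by decomposition of the energy landscape. \emph{Ann. Probab.}, 42:1809--1884, 2014.

\bibitem[PSS99]{PSS} D.~H. Phong, E.~M. Stein and J.~A. Sturm. On the growth and stability of real-analytic functions. \emph{Amer. J. Math.}, 121:519--554, 1999.

\bibitem[Var76]{Va} A.~N. Varchenko. Newton polyhedra and estimation of oscillating integrals. \emph{Funct. Anal. Appl.}, 10:175--196, 1976.

\bibitem[Wat09]{Wa} S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem[WZ26a]{WZ1} Y.~Wang and L.~Zhu. An Eyring--Kramers formula for singular wells. arXiv:2611.14603, 2026.

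\bibitem[WZ26b]{WZ2} Y.~Wang and L.~Zhu. Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186, 2026.

\end{thebibliography}
\end{document}
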